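# On the Existence and Cost of Universal Position Embeddings for Length Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Position Embeddings (PEs) that enable Length Generalization (LG) are usually designed for one task at a time. Chen, Liang, and Lin showed that, given a scale hint, every bounded-arity sequential circuit has its own finite-valued Positional Relation Function (PRF). They also proposed a trade-off: a PRF with few values may serve only few tasks. We determine when this trade-off constrains representation. One PRF with $S$ values can serve an arbitrary countable family of such circuits, each implemented at all lengths by a fixed $L$-layer Transformer, if and only if $L\ge2$, $S\ge2$, and $L+S\ge5$. In particular, a single three-valued PRF serves all computable circuits in two layers. At a larger constant depth, a binary PRF serves the $k$-th circuit with a Transformer of size polylogarithmic in $k$, from scale $O(k\log k)$ onward. This starting scale is optimal.

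## I. Introduction

A model achieves LG when it is trained on short instances of a task and remains correct on long ones. In Transformers, much depends on which pairs of positions the PE treats alike. Chen, Liang, and Lin [1] describe this by a PRF $\phi(i,j)$, which assigns a value to each query position $i$ and key position $j$. A PRF with Scale Hint (PRF-SH) may also depend on the input length $n$.

Their positive theory concerns tasks in which each output token is obtained by applying one of finitely many operators to earlier tokens at prescribed positions. Copy, Addition, and Parity with a chain of thought are examples. For every such circuit, they construct a finite-valued PRF-SH that marks the arguments of each step [1, Theorem 4].

That PRF-SH depends on the circuit. Section V-C of [1] accordingly states a complexity–generality trade-off as a design principle: a small value set may help LG, but it may also tie the PE to a narrow set of problems. The principle is supported there by examples rather than by a theorem. We ask whether the quantifiers in their result can be exchanged:

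> *Can one PRF with finitely many values serve all of these tasks?*

There is a good reason to expect that it cannot. Different tasks send the same query to different keys, so a shared PRF has more and more keys to mark and only finitely many marks. Meanwhile, the Transformer for any one task must keep its size and precision fixed as the input grows.

### A. Our Works

**An Exact Boundary.** Call $(L,S)$ *universal* if every sequence of circuits has one $S$-valued PRF-SH under which each circuit is implemented, at all scales, by some $L$-layer Transformer. We decide every case (Theorems 1–3).

| Universal? | $S=1$ | $S=2$ | $S\ge3$ |
|---|---|---|---|
| $L=1$ | no | no | no |
| $L=2$ | no | no | **yes** |
| $L\ge3$ | no | **yes** | **yes** |

Thus three values suffice for all computable circuits together. For comparison, the PRF designed in [1] for Addition alone has six.

**The Cost of Generality.** At a larger constant depth, a binary PRF-SH serves the $k$-th circuit with a Transformer described by $(\log k)^{O(1)}$ bits, at every scale $n\ge ck\log k$ (Theorem 4). The order $k\log k$ cannot be improved, at any depth or with any fixed number of values (Theorem 5).

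**Scope.** These results concern representation. They imply LG for an idealized learner (Corollary 2), but we make no claim about gradient descent.

## II. Related Work

**PEs Designed for a Task.** The closest work is [1], whose PRFs, circuits, and scale hints we use. Position coupling [2] and Abacus embeddings [3] build arithmetic structure into position indices. Wen et al. [4] give a two-dimensional rotary PE for copying and prove that one layer with a shift-invariant PE cannot copy. Guo et al. [5] copy with two layers up to a chosen horizon, using rotations of prime period and a width that grows with the horizon. Han et al. [6] study which offset patterns standard PEs extrapolate in a single positional head.

**Guarantees for Classes of Tasks.** Huang et al. [7] prove LG in the limit for functions expressible with local and periodic positional information, a class that excludes unrestricted copying. Golowich et al. [8] relate LG to each prediction depending on few earlier tokens. Dooley et al. [9] fix a Transformer and vary its PE to compute any symmetric function, whereas we fix the PRF and vary the weights. To our knowledge, no earlier work gives a finite-valued PRF common to all computable bounded-arity circuits, or determines the depth that one requires.

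**Borrowed Tools.** We use the coin-weighing theorem of Erdős and Rényi [10], Vinogradov's three-primes theorem [11], base-four encoding of bits in a real number [12], recovery of a position by attending to a start token [13], and learning by enumeration [14]. Our stability lemma is a version of the observation that one key among many has little influence [15]. Theorem 3 resembles Sierpiński's theorem that countably many self-maps of an infinite set are compositions of two maps [16]. There, however, the compositions have unbounded length and there is no causal constraint.

## III. Preliminary

**Definition 1 (Circuit, after [1]).** A *circuit* has a finite alphabet $\Sigma$, a finite set of operators $\Sigma^r\to\Sigma$, and an output length $m(n)$. For each scale $n$ and each $i$ with $n\le i<n+m(n)$, it specifies an operator and a tuple of *parents* in $[i]$. The tokens $z_1,\dots,z_n$ are the input, and $z_{i+1}$ is the operator applied to the tokens at the parents.

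**Transformers.** An $S$-valued PRF-SH is a function $\phi(i,j,n)\in\{0,\dots,S-1\}$ defined for $0\le j\le i$. At a fixed scale we omit $n$ and speak of *row* $i$ and *column* $j$. Position $0$ holds a start token, and the initial state $h_j$ is an embedding of the token $z_j$ alone.

As in [17] and [1, Appendix C], a head has vectors $P_0,\dots,P_{S-1}$, which we add to both keys and values:
$$\alpha_{ij}=(h_j+P_{\phi(i,j)})^\top W_K^\top W_Qh_i,\qquad v_{ij}=W_V(h_j+P_{\phi(i,j)}).$$
It returns the average of the $v_{ij}$ over $j\le i$, with weights proportional to $\exp(\beta_i\alpha_{ij})$. We fix any schedule $\beta_i\in[\ln(i+2),\infty]$. This covers length-scaled softmax and *hard* attention ($\beta_i=\infty$), which averages over the maximizers.

Each layer updates $h_i$ by a ReLU network, of depth bounded by an absolute constant, applied to $h_i$ and the head outputs. A linear readout with a fixed tie rule predicts the next token. All weights are rational and independent of $n$. The *size* of a Transformer is the number of bits in its description.

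**Definition 2 (Implementation).** In an *$\varepsilon$-run*, every coordinate of every head output may be changed by at most $\varepsilon$. A Transformer *implements* a circuit at a set of scales if there is an $\varepsilon>0$ with the following property. For every such scale $n$, every $n\le i<n+m(n)$, and every $z_1\dots z_i\in\Sigma^i$, all $\varepsilon$-runs predict at position $i$ the value of the specified operator on the specified parents.

The fixed tolerance expresses that precision does not grow with length. The definition also asks for the circuit's rule to be followed on every context.

**Notations.** We write $[i]=\{1,\dots,i\}$. Intervals of positions consist of integers, and $\log$ has base two. For $j\ge1$, $\nu(j)$ is the exponent of $2$ in $j$. The circuit $\mathrm{Lag}_k$ is binary, has $m(n)=n$, and sets $z_{i+1}=z_{\max(1,i-k)}$. A *selection circuit* is binary, has $m(n)=n$, and sets $z_{n+a}=z_{\pi_n(a)}$ for some maps $\pi_n:[n]\to[n]$. Proofs of the theorems are in Appendix B.

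## IV. Warmup: A Study in One Layer

When a PRF-SH *characterizes* a circuit in the sense of [1, Definition 6], its value at a query–key pair determines, in particular, whether the key is a parent of that step. For such PRFs, and for one-layer models, the trade-off is real.

**Theorem 1.** *Let $K\ge1$.*

1. *There are $K$ selection circuits such that every PRF-SH characterizing all of them has at least $2^K$ values.*
2. *If one-layer Transformers implement $\mathrm{Lag}_1,\dots,\mathrm{Lag}_K$ at all scales under a common PRF-SH, then it has at least $K$ values.*

In the first layer, a query cannot tell apart two positions with the same PRF value. In later layers it can, because each key has by then inspected its own row of the PRF.

## V. Universal PRFs in Multi-Layer Transformers

### A. Limitations of Shared PRFs

**Theorem 2.** *With $S=1$, no Transformer of any depth implements $\mathrm{Lag}_1$ at all scales. For every two-valued PRF-SH, there is a $k$ such that no two-layer Transformer implements $\mathrm{Lag}_k$ at all scales.*

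The second statement has two steps. To serve many lags, almost every row must use each of the two values many times. The first layer is then too diluted to move a token between positions. It can only assign types to positions, and types must recur within a bounded distance.

### B. Capabilities of Shared PRFs

One more value, or one more layer, removes the obstruction entirely.

**Theorem 3.** *For every sequence of circuits, there is a PRF-SH $\phi$ with values in $\{0,1,2\}$ such that each circuit is implemented at all scales*

1. *by a two-layer Transformer under $\phi$, and*
2. *by a three-layer Transformer under the binary PRF-SH $\mathbf 1(\phi\ne0)$.*

*The alphabets and arities may vary along the sequence. If the sequence is uniformly computable, then so is $\phi$.*

The idea is to give each task its own sparse set of columns, so that its Transformer can ignore the marks made for other tasks. Those few columns must learn all the tokens in one layer, in which a position can measure only token frequencies. Coin weighing makes this possible: $O(b/\log b)$ subset counts determine $b$ bits, so an arbitrarily sparse set of positions can store a sufficiently long block. Value $1$ marks the subset that a position weighs, and value $2$ marks the weighings that a query needs. The decoding instructions are stored in the density of the query's row.

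Unused values and identity layers can always be added, so Theorems 1–3 give the classification.

**Corollary 1.** *The pair $(L,S)$ is universal if and only if $L\ge2$, $S\ge2$, and $L+S\ge5$.*

### C. Consequences for LG

**Corollary 2.** *There are one three-valued PRF-SH and one learning rule with the following property. For every task computed by a computable circuit, there is an $N_0$ such that the rule, given all instances of scale at most $N_0$, returns a two-layer Transformer that is correct at every scale.*

*Proof.* Apply Theorem 3 to the countably many computable circuits. Following Gold [14], enumerate the two-layer Transformers and return the first that fits the data. Some Transformer is correct at all scales. The first such one has finitely many predecessors, each of which errs at some scale. Take $N_0$ beyond all those scales. ∎

If we restrict to circuits constructible in polynomial time, enumerating clocked programs makes the PRF-SH computable.

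## VI. Extensions

The Transformers in Theorem 3 grow very quickly with the index of the circuit. We now show that this is unnecessary at a larger constant depth, and identify the cost that remains.

### A. Small Transformers

**Theorem 4.** *There is an absolute constant $L_0$ such that the following holds for every alphabet $\Sigma$ and arity bound $D$. Every sequence of circuits over $\Sigma$ with arity at most $D$ has a binary PRF-SH under which, for each $k$, an $L_0$-layer Transformer of size at most $c(\log 2k)^c$ implements the $k$-th circuit at all scales $n\ge ck\log 2k$. Here $c$ depends only on $\Sigma$ and $D$.*

The size is optimal up to a polynomial, because naming $k$ different Transformers takes about $\log k$ bits.

### B. The Capacity of a PRF

**Theorem 5.** *The following hold for Transformers of arbitrary depth.*

1. *For each $S\ge2$, there is a sequence of selection circuits with the following property. For every $S$-valued PRF-SH and every $n\ge4$, one of the first $\lceil 6n\log S/\log n\rceil$ circuits is not implemented at scale $n$ by any Transformer of size less than $n$.*
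2. *There is a sequence of selection circuits that cannot all be implemented at all scales under any finite-valued PRF-SH with boundedly many nonzero entries per row.*

If Theorem 4 held from scale $o(k\log k)$ onward, it would contradict part 1 for large $n$. Thus a binary PRF-SH holds $\Theta(n/\log n)$ arbitrary tasks at scale $n$ for Transformers of size less than $n$. Every ideal PE tabulated in [1] has at most five nonzero entries per row. Part 2 shows that this sparsity, unlike a small value set, does prevent universality.

## VII. Conclusion

For representation, the complexity–generality trade-off holds in one layer and disappears with two layers and three values, or with three layers and two values. What generality does cost is an unbounded number of marked keys per query and, for small models, a starting scale of order $k\log k$ for the $k$-th task.

**Future Work.** We do not know whether polylogarithmic size is possible at depth two. Theorem 2 uses correctness on every context, and it is open whether its second statement survives if correctness is required only on contexts that the circuit itself generates. It is also open whether gradient descent can exploit a universal PRF.

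## References

[1] Y. Chen, Y. Liang, and Z. Lin, "On the limitations and capabilities of position embeddings for length generalization," arXiv:2510.04130, 2025.

[2] H. Cho et al., "Position coupling: Improving length generalization of arithmetic Transformers using task structure," NeurIPS, 2024.

[3] S. McLeish et al., "Transformers can do arithmetic with the right embeddings," NeurIPS, 2024.

[4] H. Wen, Y. Zhang, Y. Chen, and K. Lyu, "Frontier language models struggle to copy: Text can be better viewed in 2D," arXiv:2607.16072, 2026.

[5] A. Guo, T. Huang, C. Yang, and Z. Li, "Copying under repetition: From prefix matching to position hashing," arXiv:2610.26722, 2026.

[6] J. Han, Y. Chai, and J. Wang, "A positional realizability theory of length generalization in single-head attention," arXiv:2610.41218, 2026.

[7] X. Huang et al., "A formal framework for understanding length generalization in Transformers," ICLR, 2025.

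[8] N. Golowich et al., "The role of sparsity for length generalization in Transformers," arXiv:2502.16792, 2025.

[9] G. Dooley et al., "VC dimension and expressivity of real-valued Transformers," arXiv:2609.31999, 2026.

[10] P. Erdős and A. Rényi, "On two problems of information theory," Publ. Math. Inst. Hungar. Acad. Sci., vol. 8, 1963.

[11] I. M. Vinogradov, "Representation of an odd number as a sum of three primes," Dokl. Akad. Nauk SSSR, vol. 15, 1937.

[12] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," J. Comput. Syst. Sci., vol. 50, 1995.

[13] A. Kazemnejad et al., "The impact of positional encoding on length generalization in Transformers," NeurIPS, 2023.

[14] E. M. Gold, "Language identification in the limit," Information and Control, vol. 10, 1967.

[15] M. Hahn, "Theoretical limitations of self-attention in neural sequence models," TACL, vol. 8, 2020.

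[16] W. Sierpiński, "Sur les suites infinies de fonctions définies dans les ensembles quelconques," Fund. Math., vol. 24, 1935.

[17] P. Shaw, J. Uszkoreit, and A. Vaswani, "Self-attention with relative position representations," NAACL, 2018.

## Appendix A: Tools

### A. Tools for the Constructions

A family of subsets of a finite set is *detecting* if every subset is determined by the sizes of its intersections with the members of the family.

**Fact 1 [10].** A set of $b\ge2$ elements has a detecting family with $O(b/\log b)$ members.

**Fact 2 [11].** Every sufficiently large odd integer is a sum of three primes.

Since $1=2-1$, Fact 2 gives an absolute constant $c_0$ such that every nonnegative integer is a sum of at most $c_0$ numbers of the form $p-1$ with $p$ prime.

**Lemma 1.** *Let $X\subset\mathbb R^d$ be bounded, and let $F$ map $X$ to finitely many rational vectors. Suppose that $\|u-u'\|_\infty\ge\delta$ whenever $F(u)\ne F(u')$, where $\delta>0$ is rational. Then a rational ReLU network with three hidden layers equals $F(u)$ within distance $\delta/8$ of each $u\in X$.*

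*Proof.* For each value $v$, choose a finite set $C_v$ of rational points at Hausdorff distance at most $\delta/8$ from $F^{-1}(v)$. The function
$$f_c(u)=\mathrm{ReLU}\Big(1-\frac4\delta\sum_t\mathrm{ReLU}\big(|u_t-c_t|-\delta/4\big)\Big)$$
is $1$ within distance $\delta/4$ of $c$ and is $0$ at distance at least $\delta/2$. Output $\sum_v v\min(1,\sum_{c\in C_v}f_c)$. ∎

**Heads.** In our constructions, states are Boolean vectors with one constant coordinate and $S$ zero coordinates reserved for the vectors $P_s$. A head can therefore use as its score any integer function of the PRF value plus any integer bilinear form in the two states. It can return the key's state and PRF value.

Multiplying such scores by $c\ge1$ leaves total weight at most $(i+1)(i+2)^{-c}\le2^{1-c}$ outside the maximizers. For a suitable $c=O(\log(1/\varepsilon))$, every $(\varepsilon/2)$-run is then an $\varepsilon$-run of the hard-attention model. So it suffices to give constructions with hard attention.

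**Slots.** At each scale, a *slot* $k$ consists of a pointer $p_k(i)\in[i]$ and a bit $e_k(i)$ for every $i\ge1$. We give each circuit finitely many consecutive slots. Their pointers list the parents used at position $i$, and their bits name the operator. Unspecified pointers are $i$, and unspecified bits are $0$. The required prediction is then a fixed function of finitely many pairs $(z_{p_k(i)},e_k(i))$.

### B. Tools for the Lower Bounds

Consider a Transformer with tolerance $\varepsilon$. Its *rounded run* rounds every head output coordinate to a nearest multiple of $\varepsilon$, with a fixed tie rule. By induction on the layer, rounded runs use only finitely many states over all inputs and scales.

The *profile* of position $i$ in a layer is the multiset of pairs $(h_j,\phi(i,j))$ for $j\le i$. The head outputs at $i$ are determined by $i$, $h_i$, and the profile.

**Lemma 2.** *For every $c$ there is an $R$ with the following property. Take two profiles over the rounded states. Suppose that their multiplicities differ by at most $c$, and that each pair whose multiplicity differs occurs at least $R$ times in one of them. Then, for the same position and query state, an $\varepsilon$-run facing the second profile can produce the state that the rounded run produces from the first.*

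*Proof.* Let $R\ge2c$ and $\eta=c/(R-c)$. The profiles have the same support, and their multiplicities agree within a factor $1+\eta$. Under both soft and hard attention, the total normalized weight of each pair therefore agrees within a factor $(1+\eta)^2\le1+3\eta$. If $V$ bounds the value coordinates, the outputs differ by at most $3\eta V$. This is at most $\varepsilon/2$ for large $R$, and rounding costs another $\varepsilon/2$. ∎

**Lemma 3.** *Fix a PRF-SH, finitely many Transformers on binary tokens, and integers $K,R$. For $n>K$, all but $O(1)$ positions $i\in[n,2n)$ have the following property, where the constant is independent of $n$. For any distinct $t,t'\in[i-K,i)$, there is a string $z$ with $z_t\ne z_{t'}$ such that, in the rounded runs on $z$ and on the string $z'$ obtained by exchanging these two tokens, every state occurring in $[i-K,i]$ also occurs in the same layer at least $R$ times before $i-K$.*

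*Proof.* Call a position *rare* if, in some layer of one of the Transformers, its state has fewer than $R+K$ earlier occurrences. Every string has $O(1)$ rare positions. Hence, for uniformly random $z$ and all but $O(1)$ values of $i$, the interval $[i-K,i]$ contains a rare position with probability less than $1/4$. The string $z'$ is also uniform, and $z_t\ne z_{t'}$ has probability $1/2$. A union bound gives the required $z$. ∎

## Appendix B: Proofs

### A. Proof for Theorem 1

For part 1, take $n=2^K$ and index the outputs by the subsets $U\subseteq[K]$. In circuit $k$, let output $U$ copy $z_1$ if $k\in U$, and $z_2$ otherwise. The PRF value between the query for output $U$ and column $1$ must determine $U$.

For part 2, take $n>K$. If $S<K$, then two columns $n-k$ and $n-k'$, with distinct $k,k'\in[K]$, have the same value in row $n$. Put different tokens there and exchange them. The state and profile of position $n$ do not change, but the answer to $\mathrm{Lag}_k$ does. ∎

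### B. Proof for Theorem 2

**One value.** Apply Lemma 3 with $K=2$, large $R$ and $n$, and $\{t,t'\}=\{i-1,i-2\}$. Use the rounded run on $z$, and the rounded run on $z'$ at positions before $i$. Suppose that position $i$ enters a layer in the same state in both runs. Its two profiles then differ only through positions $i-1$ and $i-2$, whose states each occur at least $R$ times. By Lemma 2, it can leave the layer in the same state in both runs. By induction, the predictions can be made equal, although $z_{i-1}\ne z'_{i-1}$.

**Two values and two layers.** Suppose that a two-layer Transformer $T_k$ implements $\mathrm{Lag}_k$ for every $k$.

*Step 1: for each $\Delta$, all but $O(1)$ rows $i\in[n,2n)$ use each value at least $\Delta$ times.*

Set $K=3^\Delta+\Delta$ and apply Lemma 3 to $T_1,\dots,T_K$ with $R$ large. Let $i$ be a position with the property in that lemma. Suppose that the set $E$ of columns carrying one of the two values in row $i$ has $|E|<\Delta$.

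Give each $t\in[i-K,i)\setminus E$ the pattern $(\phi(j,t))_{j\in E\cup\{i\}}$, with a third symbol when $t>j$. There are at most $3^\Delta$ patterns, so two of these positions $t,t'$ have the same one. Take $z,z'$ from Lemma 3 and consider $T_{i-t}$.

Exchanging the tokens leaves the first-layer states of all positions in $E\cup\{i\}$ unchanged. By causality, it also leaves those before $i-K$ unchanged. The second-layer profiles of $i$ thus differ by at most $K$ in each multiplicity, and only at pairs carrying the value used outside $E$. Each such pair occurs at least $R-\Delta$ times. Lemma 2 gives equal predictions on $z$ and $z'$, a contradiction.

*Step 2: types.*

Fix a scale and a string $z$. Let $u_k(j,\sigma)$ be the first-layer state of position $j$ in the rounded run of $T_k$, after $z_j$ is replaced by $\sigma$. The *$K$-type* of $j$ is $(u_k(j,\sigma))_{k\le K,\sigma\in\{0,1\}}$. The number of $K$-types has a bound $C_K$ independent of $n$ and $z$. Put
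$$r_1=10C_1,\qquad K_1=r_1+1,\qquad r_2=10K_1C_{K_1},\qquad K_2=K_1+r_2.$$

Call a row *balanced* if each of the four pairs of a binary token and a PRF value occurs in it more than $R$ times. Here $R$ comes from Lemma 2 with $c=2$, for $T_1,\dots,T_{K_1}$. For large $\Delta$ and uniform $z$, a row using each value at least $\Delta$ times is unbalanced with probability at most $1/(5K_2+5)$. By Step 1, we can fix $z$ so that $[i-K_2,i]$ contains an unbalanced row for at most $n/5+O(1)$ values $i\in[n,2n)$.

At most $C_K(2n/r+1)$ positions below $2n$ have no position of the same $K$-type among their $r$ predecessors. Apply this with $(K,r)=(1,r_1)$ to position $i-1$, and with $(K,r)=(K_1,r_2)$ to every position of $[i-K_1,i)$. Each application excludes at most $n/5+O(1)$ values of $i$. For large $n$, we obtain $i$ and positions $i-1=t_1>t_2>t_3$ such that:

- all rows in $[i-K_2,i]$ are balanced;
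- $t_2\ge i-K_1$, and $t_1,t_2$ have the same $1$-type;
- $t_3\ge i-K_2$, and $t_2,t_3$ have the same $K_1$-type.

*Step 3: the exchange.*

Two of these three positions, say $t>t'$, have the same value in row $i$. Let $k=i-t\le K_1$. Then $u_k(t,\cdot)=u_k(t',\cdot)$. Indeed, if $t=t_1$, then $k=1$ and all three positions have the same $1$-type. Otherwise $(t,t')=(t_2,t_3)$.

Form two strings $\tilde z$ from $z$ by setting the tokens at $(t,t')$ to $(0,1)$ and to $(1,0)$. On both, use the rounded run before $i-K_2$. By balance and Lemma 2, an $\varepsilon$-run of $T_k$ can give each $j\in[i-K_2,i]$ the first-layer state $u_k(j,\tilde z_j)$. The two resulting lists of states differ only by exchanging those of $t$ and $t'$. Position $i$ therefore has the same state and second-layer profile in both runs, and can make the same prediction. The correct answers differ. ∎

### C. Proof for Theorem 3

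**Step 1: weighings.** Nothing in this step depends on the scale or the circuits.

We choose moduli $M_\lambda$ and block lengths $b_2<b_3<\cdots$. Given $M_\lambda$, use Fact 1 to choose a multiple $b_\lambda$ of $2^{\lambda+1}$ so large that a set of $b_\lambda$ elements has a detecting family of size at most $b_\lambda/(2^{\lambda+1}M_\lambda^2)$. Start with $M_2=3$. Then put $w=2b_2$, let $M>w+2$ be a power of $3$, and set $M_\lambda=M$ for $\lambda\ge3$.

Let $J_\lambda=(3\lambda b_{\lambda+2})^2$. Divide $[J_\lambda,\infty)$ into consecutive *$\lambda$-blocks* of length $b_\lambda$. In each block, take a detecting family as above and split its members by residue modulo $M_\lambda$. The nonempty pieces are the *weighings* of the block. There are at most $b_\lambda/(2^{\lambda+1}M_\lambda)$ of them. Their token frequencies determine all the tokens of the block, by applying the detecting property to each symbol.

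The next block contains $b_\lambda/2^{\lambda+1}$ positions with $\nu=\lambda$. Give each weighing its own group of $M_\lambda$ consecutive such positions. A group meets every residue modulo $M_\lambda$, because $M_\lambda$ is odd. If the weighing lies in residue $c$, its two *holders* are the members of its group with residues $c-1$ and $c-2$. They differ modulo $3$.

For a holder $j$, let $A_j$ be its weighing. For odd $j\ge3$, let $A_j=\{j-1\}$. For all other $j$, let $A_j=\emptyset$. Each $A_j$ lies in one residue class $c(j)$ modulo $3$, where we take $c(j)=0$ if $A_j$ is empty.

Call $[i-w,i]$ the *window* of $i$. Its elements are distinct modulo $M$. Moreover,

$$\text{either }A_i\text{ lies in the window, or no element of }A_i\text{ is congruent modulo }M\text{ to a window element.}\tag{1}$$

The first case holds when $\nu(i)\le2$. When $\nu(i)\ge3$, the elements of $A_i$ are congruent to $i+1$ or $i+2$ modulo $M$, and $M>w+2$ gives the second case.

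**Step 2: the PRF.** Fix a scale $n$. Define the sets of requested positions
$$Q_\lambda(i)=\begin{cases}[\,i-2b_{\lambda+2},\ i-2b_\lambda\,],&\lambda\ge2\text{ even},\\ \{p_k(i)\}\cap[1,\ i-2b_\lambda],&\lambda=2k+1,\ k\ge1.\end{cases}$$
In row $i\ge1$, put value $1$ on $A_i$. Put value $2$ on:

- **(a)** the positive odd columns of the window that are not in $A_i$;
- **(b)** one holder $j\not\equiv c(i)\pmod3$ of each weighing of each $\lambda$-block meeting $Q_\lambda(i)$, for every $\lambda\ge2$;
- **(c)** column $0$, if $i\ge n$;
- **(d)** $\lfloor\theta(i)i\rfloor$ columns $j\le i$ with $\nu(j)=1$ and $j\not\equiv c(i)\pmod3$.

All other entries, including that of row $0$, are $0$. The number $\theta(i)\le1/12$ is chosen in Step 3. At least $2\lfloor i/12\rfloor$ columns are available for (d).

The holders for the block containing $t$ lie in $(t,t+2b_\lambda)$. Hence the columns in (b) precede $i$, and for each $\lambda$ they lie in an interval of fewer than $2b_{\lambda+2}$ positions. They exist only if $i\ge J_\lambda$. By the choice of $J_\lambda$, row $i$ has at most $\sqrt i+w+3$ nonzero entries outside (d).

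By (1) and the congruence conditions in (b) and (d), for $j\ge1$ we have
$$j\in A_i\iff \phi(i,j)\ne0\ \text{ and }\ j\bmod M\in A_i\bmod M.\tag{2}$$

Define the *$k$-tag* of $j\ge1$ by
$$\tau_k(j)=\big(\min(\nu(j),2k+2),\ j\bmod 2Mb_{2k+3}\big),$$
and give position $0$ a tag of its own.

*Isolation claim.* Let $j$ be a positive odd column of the window, or a column marked in (b) with $\lambda\le2k+1$. Then $j$ is the only nonzero column of row $i$ with its $k$-tag.

For odd $j$, every nonzero odd column lies in the window or in $A_i$, so the claim follows from (1). For $j$ in (b), a column with the same tag has $\nu=\lambda$ and avoids $c(i)$ modulo $3$. If it is nonzero, it is therefore marked in (b) for the same $\lambda$. Such columns are less than $2b_{2k+3}$ apart, so it equals $j$.

**Step 3: instructions.** For a slot $k$ and a position $i$, put $t=p_k(i)$. We define a *recipe* $r_k(i)$ for recovering $z_t$.

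1. If $t<J_{2k+1}$, the recipe is the number $t$.
2. Otherwise, suppose that $t\ge i-w$. Then $t=i$, or $t$ is odd, or $t+1$ is an odd position of the window with $A_{t+1}=\{t\}$. The recipe names the case and, in the last two cases, the $k$-tag of the odd position.
3. Otherwise, $t\in Q_\lambda(i)$ for some $2\le\lambda\le2k+1$. Indeed, $\lambda=2k+1$ works if $i-t\ge2b_{2k+1}$, and the even indices cover all distances from $2b_2$ to $2b_{2k+2}$. Since $t\ge J_\lambda$, it lies in a $\lambda$-block. The recipe gives the offset of $t$ in that block, the weighings as sets of offsets, and the $k$-tags of their marked holders.

The *label*
$$\ell_k(i)=\big(\tau_k(i),\ A_i\bmod M,\ r_k(i),\ e_k(i)\big)$$
belongs to a finite set depending only on $k$, and it does not depend on (d). Encode it in binary, with a length depending only on $k$. Concatenate the codes of $\ell_1(i),\ell_2(i),\dots$ into bits $d_1(i),d_2(i),\dots$, and set
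$$\theta(i)=\sum_{s\le i}d_s(i)\,4^{-s-1}.$$
This completes $\phi$. Each row depends on finitely many slots, which gives the computability statement.

The fraction of nonzero entries in row $i$ is $\theta(i)+O(i^{-1/2})$, with an absolute constant. If two rows beyond $s$ have bit strings that first differ at bit $s$, their values of $\theta$ differ by at least $\frac23 4^{-s-1}$. So for every $K$ there are $i_0\ge J_{2K+1}$ and $\delta>0$ with the following property. Any two rows beyond $i_0$, at any scales, whose labels $\ell_1,\dots,\ell_K$ are not all equal have nonzero fractions at least $\delta$ apart.

**Step 4: two layers.** Consider a circuit whose slots are among the first $K$. At position $j$, the first layer uses three heads:

- a uniform head, returning $1/(j+1)$ from the start token and the fraction of nonzero entries;
- a head attending to the start token, returning the flag $\mathbf 1(j\ge n)$;
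- a head attending to value $1$, returning the token frequencies in $A_j$ if $A_j\ne\emptyset$.

The new state records, in one-hot form:

- the token $z_j$, the flag, and $\min(j,i_0+1)$;
- the tags $\tau_1(j),\dots,\tau_K(j)$ and the set $A_j\bmod M$;
- the labels $\ell_1(j),\dots,\ell_K(j)$, if $j>i_0$;
- the frequencies in $A_j$, if $A_j\ne\emptyset$ and $\nu(j)\le2K+1$.

Lemma 1 applies. The number $1/(j+1)$ separates the values of $\min(j,i_0+1)$. For $j\le i_0$, the tags and $A_j$ are functions of $j$ alone. For $j>i_0$, Step 3 separates the labels. The stored frequencies have denominators at most $b_{2K+1}$, so they range over a finite set.

The second layer has one head for each position in $[i_0]$. It also has one head for each $k\le K$ and each possible $k$-tag $\tau$, with score
$$\mathbf 1(\phi(i,j)\ne0)+\mathbf 1(\tau_k(j)=\tau).$$
Every head returns the state of its key.

If $i>i_0$, the recipes stored at $i$ designate certain heads. By the isolation claim, each designated head has a unique maximizer. Their outputs, together with the state of $i$, determine all the pairs $(z_{p_k(i)},e_k(i))$ for $k\le K$.

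If $n\le i\le i_0$, designate the heads for positions $1,\dots,i$. They reveal the whole context, and the first flagged position is $n$.

In both cases, the answer is determined by the Boolean state of $i$ and the Boolean outputs of the heads that this state designates. Inputs to the last network that require different answers are therefore at distance at least $1$. Lemma 1 supplies the prediction. Both networks tolerate a fixed positive error, which proves part 1.

**Step 5: two values.** Under $\mathbf 1(\phi\ne0)$, run the same first layer without the frequency head. Insert a second layer in which position $i$ gives key $j$ the score
$$\mathbf 1(\phi(i,j)\ne0)+\mathbf 1(j\ge1\text{ and }j\bmod M\in A_i\bmod M).$$
The second term is bilinear in the stored one-hot codes. By (2), the maximizers are exactly $A_i$ whenever $A_i\ne\emptyset$. Lemma 1 stores the missing frequencies. The last layer of Step 4 uses only $\mathbf 1(\phi\ne0)$ and applies unchanged. ∎

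### D. Proof for Theorem 4

There are finitely many operators over $\Sigma$ of arity at most $D$, so each circuit needs $O(1)$ slots, which can be processed in parallel. It suffices to recover $(z_{p_k(i)},e_k(i))$ for all $i\ge n_k$, where $n_k=O(k\log2k)$, in absolute constant depth and with size polynomial in $\log 2k$.

**Step 1: layout.** At each scale, define
$$\phi(i,j)=\begin{cases}\text{binary digit }j\text{ of }(i\bmod6),&j\le2,\\ a_{\lfloor j/6\rfloor}(i),&j\ge3,\ i-j\equiv3\pmod6,\\ \text{a link bit},&j\ge3,\ i-j\equiv5\pmod6,\\ \mathbf 1(i-j+1\text{ is prime}),&\text{otherwise}.\end{cases}$$
The *advice bits* $a_u(i)$ and the link bits are zero unless specified below. For $u\ge1$ and $i\ge6u+5$, the bit $a_u(i)$ is determined by columns $0,1,2$ and $6u,\dots,6u+5$ of row $i$.

The *level* of slot $k$ is the least $\lambda\ge0$ with $k\le K:=2^{2^\lambda}$. Put $B=12\cdot2^\lambda=O(\log2k)$. The *stations* of level $\lambda$ are the sets $\{6u,\dots,6u+5\}$ with $\nu(u)=\lambda$. Stations of different levels are disjoint. Let $\rho(t)$ be the first station of the level that starts at or after $t$. Then $\rho(t)\subset[t,t+2B]$, and each station equals $\rho(t)$ for at most $B$ values $t\ge1$. We will color the stations with strings of $c_1B$ bits, for a large absolute constant $c_1$.

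Allocate $O(c_1B^2)$ odd advice indices to each level, in order of level. At position $j$, these give:

- the one-hot codes of $j\bmod 6p$ for all primes $p\le2B+1$;
- whether $j$ lies in a station of the level, and if so the color of that station.

These bits occupy columns up to some $H=O(c_1B^2)$, which we take to be at least $2B+3$. Allocate $O(c_1B)$ positive even indices to each slot, in order of slot. Those of slot $k$ occupy columns up to some $n_k=O(k\log2k)$, and we take $n_k>H$. These allocations do not depend on the scale.

**Step 2: routing within a level.** Call $i$ *active* for slot $k$ if $i\ge n_k$ and $p_k(i)\ge3$. Group the active positions by the value of $p_k(i)$. The first $KB$ members of a group, or all its members if there are fewer, are its *leaders*.

Form a graph on the stations by making each of the following sets a clique:

- for each $i$, the stations $\rho(p_k(i))$ over the slots $k$ of the level for which $i$ is a leader;
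- for each slot of the level and each group, the stations $\rho(i)$ over the leaders $i$ of that group.

A station lies in at most $K\cdot B\cdot KB$ cliques of the first kind, each of size at most $K$. It lies in at most $KB$ cliques of the second kind, each of size at most $KB$. The maximum degree is thus at most $2K^3B^2$.

Since $K=2^{B/12}$, a large enough $c_1$ ensures $2^{c_1B}>H+2K^3B^2$ at every level. Give the stations meeting $[0,H]$ distinct colors, independently of the scale. Extend this greedily to a proper coloring.

For each $i$, we now choose a *source* $s_k(i)$ for every slot of the level in which $i$ is active. First, wherever $i$ is a leader, set $s_k(i)=p_k(i)$. Then treat the other slots one at a time. In such a slot, the group of $i$ has $KB$ leaders, all preceding $i$. Under $\rho$, they yield at least $K$ stations with distinct colors, while at most $K-1$ colors have been used for $i$. Let $s_k(i)$ be a leader whose station has an unused color. As a result,

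$$\text{distinct stations among the }\rho(s_k(i))\text{ have distinct colors.}\tag{3}$$

Let $j$ be the column of $\rho(s_k(i))$ with $i-j\equiv5\pmod6$. If $j\le i$, set its link bit in row $i$ to $1$. The source then lies in $[j-2B,j]$. If $j>i$, the source lies in $[i-2B,i]$.

For $i\ge n_k$, the advice of slot $k$ records $e_k(i)$ and $\min(p_k(i),3)$. For active $i$, it also records whether $i$ is a leader, whether $j\le i$, the color of the station, and the offset of the source from $\min(i,j)$. This takes $O(c_1B)$ bits.

**Step 3: reading the advice.** The first layer obtains $1/(j+1)$ by uniform attention. From it, the network computes $\mathbf 1(j\ge n_k)$ and an indicator for each column in $[0,H]$ and each advice column of slot $k$. The relevant gaps are $\Omega(n_k^{-2})$. Each indicator therefore takes $O(1)$ ReLUs with $O(\log2k)$-bit weights and tolerates an error of order $n_k^{-2}$.

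The second layer has one head for each of these $O(B^2)$ columns, returning the PRF entry. Positions beyond $H$ thereby obtain the advice of the level. Positions up to $H$ take the same information from a table, since it is independent of the scale there. Positions $i\ge n_k$ also obtain the advice of the slot.

**Step 4: fetching from a source.** Suppose that each position $j\ge3$ stores a symbol $y_j$. We show how every active $i$ obtains $y_{s_k(i)}$ in $c_0+1$ layers.

For a prime $p\le2B+1$, consider a head with score
$$\phi(i,j)+\mathbf 1(j\ge3)+\mathbf 1\big(i-j+1\equiv p\!\!\pmod{6p}\big).$$
A key of score $3$ has $i-j\equiv p-1\not\equiv3,5\pmod6$. Hence $i-j+1$ is prime. It is also divisible by $p$, so it equals $p$. The head thus reads exactly position $i-(p-1)$ whenever that position is at least $3$.

Let each position $i$ keep a buffer for the symbols $y_j$ with $\max(3,i-2B)\le j\le i$, indexed by offset and initially containing only $y_i$. In one layer, it reads the buffers at all these offsets $p-1$, shifts them, and merges them with its own. By the consequence of Fact 2, every buffer is full after $c_0$ layers.

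One further head reads the buffer at the linked column. Its score is the sum of $\phi(i,j)$, the indicator that $j$ lies in a station of the level, the indicator of $i-j\equiv5\pmod6$, and the number of color bits of $j$ that agree with the advice of $i$. When the link exists, (3) makes the linked column the unique maximizer. When it does not, $i$ uses its own buffer. The advised offset then selects $y_{s_k(i)}$.

**Step 5: completion.** Apply Step 4 with $y_j=z_j$, so that every leader obtains $z_{p_k(i)}$. Apply it again to the results, with an arbitrary symbol at inactive positions. Every other active position then obtains $z_{p_k(i)}$ from a leader of its group. Two more heads read $z_1$ and $z_2$ for the remaining pointers.

Throughout, each position knows which heads have an existing target and discards the outputs of the others. After the first layer, every retained output is Boolean up to the perturbation and is rounded coordinatewise. The remaining operations are tables on one-hot inputs, shifts, disjunctions, and selections. They have constant depth and size $B^{O(1)}$. The number of layers is $2c_0+O(1)$, and the total size is polynomial in $\log2k$. ∎

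### E. Proof for Theorem 5

At scale $n$, there are $n^{nK}$ tuples of $K$ selection maps, and different maps define different functions. A Transformer, together with rows $0,\dots,2n-1$ of the PRF-SH, determines at most one map. There are fewer than $2^n$ Transformers of size less than $n$.

For part 1, these rows have $n(2n+1)<3n^2$ entries. So fewer than $S^{3n^2}2^{nK}$ tuples can be implemented under a common PRF-SH with such Transformers. If $n\ge4$ and $K=\lceil6n\log S/\log n\rceil$, then
$$nK(\log n-1)\ge\tfrac12nK\log n\ge3n^2\log S.$$
Some tuple therefore cannot be implemented. At each scale, use such a tuple for the first $K$ circuits, and define the others arbitrarily.

For part 2, fix $\Delta\ge2$. Consider PRF-SHs with at most $\Delta$ values and at most $\Delta$ nonzero entries per row. There are at most $(2n\Delta)^{2n\Delta}$ choices for the relevant rows. For all large $n$,
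$$(2n\Delta)^{2n\Delta}\,2^{3n\Delta}<n^{3n\Delta}.$$
Hence there are $3\Delta$ selection circuits that, at every large scale $n$, cannot all be implemented under such a PRF-SH by Transformers of size less than $n$. Any $3\Delta$ fixed Transformers meet this size bound for large $n$, so one of them fails. Concatenating these finite families over all $\Delta$ gives the required sequence. ∎
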